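\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\newcommand{\vA}{\mathrm{vol}(\cA)}
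\newcommand{\Ave}{\mathrm{AveSubopt}}
\newcommand{\inner}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Suboptimality Bound for\\ Policy-Regularized Robust Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gu, He, Liu and Xu introduced DR-RPO, an online algorithm for robust linear Markov decision processes with a KL penalty on the policy, and bounded its average suboptimality. We give a short, self-contained proof of their rate, for constrained and penalized transition uncertainty at once. The proof combines one telescoping sum with one union bound on scalar random variables. It uses the fact that the exploration bonus is linear in the features, so that a single vector in $\RR^d$ describes each value estimate. The bound improves from $\tilde\cO(d^2H^2/(\alpha\sqrt K))$ to $\tilde\cO(dH^2/\sqrt{\alpha K})$, where $\alpha$ is the exploration constant, and it also holds for the last policy. The original theorem additionally asserts a bound by the observed bonuses, with no exploration assumption. We show by a three-state example that this assertion is false as stated, and we prove two corrected forms.
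\end{abstract}

\section{INTRODUCTION}

In online robust reinforcement learning, an agent collects data in one environment and is judged under the worst nearby dynamics. \citet{gu2025} study this problem with $d$ linear features, horizon $H$, and a KL penalty toward a reference policy. They treat two models. In the distributionally robust MDP (DRMDP), the perturbation of the dynamics is constrained. In the robust regularized MDP (RRMDP), it is penalized.

Their main theorem makes two assertions about $K$ episodes of the algorithm DR-RPO. The first is that, with probability at least $1-p/3$, the bonuses $\Gamma_h^k$ along the observed trajectories control the average suboptimality:
\begin{align}\label{eq:old1}
\Ave(K)\le\sqrt{\frac{16H^3}{K}\log\frac3p}+\frac1K\sum_{k=1}^K\sum_{h=1}^H\Gamma_h^k(s_h^k,a_h^k).
\end{align}
The second is the rate. Under a uniform exploration assumption with constant $\alpha$, with probability at least $1-p$,
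\begin{align}\label{eq:old2}
\Ave(K)\le\frac{cd^2H^2}{\alpha\sqrt K}\log\frac{3dHK\vA}{p}.
\end{align}
Their proof first establishes robust Bellman equations and the form of the optimal policy. It then bounds the regression weights, covers a value class with $d+d^2$ parameters, and applies a self-normalized inequality. A martingale decomposition of the regret is used for \eqref{eq:old1}, and a bonus estimate imported from \citet{liu2024} leads from there to \eqref{eq:old2}. Most steps are done once for each model. This raises a question:

\begin{center}
\emph{How much of this machinery does the rate need?}
\end{center}

\noindent\textbf{Our main contributions} are the following.
\begin{itemize}[nosep,leftmargin=*]
\item We prove a stronger form of \eqref{eq:old2} directly. A telescoping sum compares every policy with the algorithm's own value estimate. This removes the Bellman equations for the true values, the optimal policy, the regret martingale, and the imported bonus estimate.
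\item We absorb the bonus into the weight vector. One grid on a box of dimension $2d+1$ then controls both the regression error and the size of the bonus. The only probabilistic tools needed for the rate are Hoeffding's lemma and Markov's inequality.
\item We show that \eqref{eq:old1} is false, because the KL penalty can push a policy's value below that of the fail state. We prove an unconditional replacement. We also prove \eqref{eq:old1} for nonnegative values, with a factor $2$ on the bonuses that is present in the original derivation.
\end{itemize}

\paragraph{Notations:} We write $[n]=\{1,\dots,n\}$, $[V]_t=\min\{V,t\}$, and $\mu V=\int V\,d\mu$. The probability measures on $\cS$ form the set $\Delta(\cS)$, and $D(\mu\|\mu')=\sup_B|\mu(B)-\mu'(B)|$ is the total variation distance. The $i$-th basis vector is $\mathbf 1_i$. Functions are measurable, and inequalities between them are pointwise.

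\section{RELATED WORK}

\paragraph{Robust MDPs}
The estimator and bonus of DR-RPO come from the greedy algorithm of \citet{liu2024}. Their analysis is the closest predecessor of that of \citet{gu2025}, and we know of no other proof of \eqref{eq:old2}. \citet{liuwang2024} obtain sharper rates with a variance-weighted algorithm that has no policy penalty. The dual formulas we use are known \citep{iyengar2005,panaganti2022,shi2023,tang2025}, and we include a short proof. Our counterexample is an instance of the support shift obstruction identified by \citet{lu2024}. A fail state ordinarily removes that obstruction. We observe that a policy penalty can bring it back for DR-RPO.

\paragraph{Exploration in Linear MDPs}
We keep two ideas from \citet{jin2020}: optimism, and a union bound over a discretized value class. That optimism in parameter space keeps this class $d$-dimensional is familiar from \citet{zanette2020}. Our observation is that the bonus of DR-RPO already has this form. Proving by induction that the estimates stay in a bounded class also appears in \citet{sherman2024}. In place of the self-normalized inequality of \citet{abbasi2011}, we use scalar exponential moments and a net, as \citet{russo2013} do for least squares and \citet{simchowitz2018} do for Gram matrices. Bounding a policy's loss by a Bellman residual is classical \citep{williams1993}; see \citet{cai2020} for an episodic telescoping identity.

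\section{PRELIMINARIES}

The nominal MDP has state space $\cS$, action space $\cA$, horizon $H$, kernels $P_h^0$, and rewards $r_h\in[0,1]$. We write $\PP_h^0V(s,a)=\int V\,dP_h^0(\cdot|s,a)$. The assumptions are those of \citet{gu2025}.

\begin{assumption}[Linear MDP]\label{as:linear}
A known feature map $\bphi:\cS\times\cA\to\RR^d$ takes values in the probability simplex. We have $r_h=\inner{\bphi,\bm\theta_h}$ with $\bm\theta_h$ known, and $P_h^0(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}^0$ with unknown $\mu_{h,i}^0\in\Delta(\cS)$.
\end{assumption}

\begin{assumption}[Fail state]\label{as:fail}
Some state $s^\dagger$ satisfies $r_h(s^\dagger,a)=0$ and $P_h^0(s^\dagger|s^\dagger,a)=1$ for all $a,h$.
\end{assumption}

\subsection{Policy-Regularized $d$-Rectangular DRMDPs and RRMDPs}

An adversary replaces each factor $\mu_{h,i}^0$ by some $\mu_{h,i}\in\cU_{h,i}$. To treat both models together, we set the unused parameter to zero and introduce a set $I$ of truncation levels:
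\[
\begin{array}{llll}
\text{DRMDP:}&\rho>0,\ \sigma=0,\quad&\cU_{h,i}=\{\mu:D(\mu\|\mu_{h,i}^0)\le\rho\},\quad&I=[0,H];\\[2pt]
\text{RRMDP:}&\rho=0,\ \sigma>0,&\cU_{h,i}=\Delta(\cS),&I=\{\min(\sigma,H)\}.
\end{array}
\]
Fix $\eta>0$ and a reference policy $\piref$, and let $\kappa_h^\pi(s)=\eta^{-1}D_{KL}[\pi_h(\cdot|s)\|\piref_h(\cdot|s)]$. The robust regularized value of $\pi$ is
\[
\tilde V_h^\pi(s)=\inf_{\mu}\EE^{\pi,\mu}\bigg[\sum_{j=h}^H\Big(r_j(s_j,a_j)+\sigma\sum_{i=1}^d\phi_i(s_j,a_j)D(\mu_{j,i}\|\mu_{j,i}^0)-\kappa_j^\pi(s_j)\Big)\,\bigg|\,s_h=s\bigg],
\]
where transitions follow the kernels $\sum_i\phi_i\mu_{j,i}$. Let $\tilde V_h^*=\sup_\pi\tilde V_h^\pi$. In episode $k$, the agent runs $\pi^k$ from $s_1^k$ in the nominal MDP, and
\[
\Ave(K)=\frac1K\sum_{k=1}^K\big(\tilde V_1^*(s_1^k)-\tilde V_1^{\pi^k}(s_1^k)\big).
\]

\subsection{The Robust Backup}

For bounded $V:\cS\to\RR$, define
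\[
R_{h,i}V=\inf_{\mu\in\cU_{h,i}}\big\{\mu V+\sigma D(\mu\|\mu_{h,i}^0)\big\},\qquad
\cT_hV=r_h+\sum_{i=1}^d\phi_i\,R_{h,i}V.
\]
We need two facts about this backup. Both are proved in Appendix~\ref{app:dp}.

\begin{proposition}[Comparison]\label{prop:compare}
Let $U_1,\dots,U_H$ be bounded and let $U_{H+1}=0$. For a policy $\pi$, put $g_h(s)=\EE_{a\sim\pi_h(\cdot|s)}[\cT_hU_{h+1}(s,a)]-\kappa_h^\pi(s)-U_h(s)$. Then, for every $h$,
\[
\sum_{j=h}^H\inf g_j\;\le\;\tilde V_h^\pi-U_h\;\le\;\sum_{j=h}^H\sup g_j.
\]
\end{proposition}

\begin{proposition}[Duality]\label{prop:dual}
If $0\le V\le H$ and $V(s^\dagger)=0$, then $R_{h,i}V=\max_{t\in I}\{\mu_{h,i}^0[V]_t-\rho t\}$.
\end{proposition}

\section{THE DR-RPO ALGORITHM}

We recall the algorithm with ridge parameter $\lambda=1$. Write $\bphi_h^\tau=\bphi(s_h^\tau,a_h^\tau)$. For episode $k$, set $V_{H+1}^k=0$ and compute, for $h=H,\dots,1$,
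\begin{align*}
\Lambda_h^k&=\mathbf I+\sum_{\tau<k}\bphi_h^\tau(\bphi_h^\tau)^\top,&
\hat z_h^k(t)&=(\Lambda_h^k)^{-1}\sum_{\tau<k}\bphi_h^\tau\,[V_{h+1}^k(s_{h+1}^\tau)]_t,\\
b_{h,i}^k&=\beta\sqrt{\mathbf 1_i^\top(\Lambda_h^k)^{-1}\mathbf 1_i},&
\nu_{h,i}^k&=\max_{t\in I}\{\hat z_{h,i}^k(t)-\rho t\}.
\end{align*}
The bonus is the linear function $\Gamma_h^k=\inner{\bphi,b_h^k}$. The estimates and the policy are
\begin{gather*}
Q_h^k(s,a)=\min\big\{r_h(s,a)+\inner{\bphi(s,a),\nu_h^k+b_h^k},\,H-h+1\big\}\,\mathbf 1\{s\ne s^\dagger\},\\
\pi_h^k(a|s)\propto\piref_h(a|s)e^{\eta Q_h^k(s,a)},\qquad
V_h^k(s)=\eta^{-1}\log\EE_{a\sim\piref_h(\cdot|s)}e^{\eta Q_h^k(s,a)}.
\end{gather*}
Since $\log(\pi_h^k/\piref_h)=\eta(Q_h^k-V_h^k)$, every policy $\pi$ satisfies the Gibbs identity
\begin{align}\label{eq:gibbs}
\EE_{a\sim\pi_h(\cdot|s)}[Q_h^k(s,a)]-\kappa_h^\pi(s)=V_h^k(s)-\eta^{-1}D_{KL}[\pi_h(\cdot|s)\|\pi_h^k(\cdot|s)].
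\end{align}
Taking $\pi=\pi^k$ recovers the formula by which \citet{gu2025} define $V_h^k$.

\begin{remark}[Indexing]
Section 4.3 of \citet{gu2025} and their proofs of optimism take $\pi^k$ to be the softmax policy of $Q^k$, and we follow them. Their pseudocode lists the rollout first and prints $Q^{k-1}$ in the policy update. Since $Q^k$ uses only earlier episodes, it can be computed before the rollout. Neither their proof nor ours covers the hybrid recursion that forms $V^k$ from $Q^k$ and the softmax policy of $Q^{k-1}$. Our counterexample applies under both conventions.
\end{remark}

\section{THEORETICAL RESULTS}

Let $\cF_k$ be the history of the first $k$ episodes.

\begin{assumption}[Uniform exploration]\label{as:explore}
There is $\alpha>0$ such that an episode of any policy $\pi$ in the nominal MDP satisfies $\EE_\pi[\bphi(s_h,a_h)\bphi(s_h,a_h)^\top]\succeq\alpha\mathbf I$ for all $h$.
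\end{assumption}

Because $\cF_{k-1}$ determines $\pi^k$, this gives $\EE[\bphi_h^k(\bphi_h^k)^\top\mid\cF_{k-1}]\succeq\alpha\mathbf I$, which is all we use. Taking traces shows that $\alpha\le1/d$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:linear} and~\ref{as:fail} hold. Let $p\in(0,1)$ and $\beta\ge16H\sqrt{d\log(3dHK/p)}$. In both the DRMDP and the RRMDP, the following hold with probability at least $1-p/3$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all $k\in[K]$, we have $\tilde V_1^*-\tilde V_1^{\pi^k}\le2\sum_{h=1}^H\|\Gamma_h^k\|_\infty$.
\item Under Assumption~\ref{as:explore}, we have $\tilde V_1^*-\tilde V_1^{\pi^k}\le4H\beta/\sqrt{\alpha k}$ for all $k\in[K]$, and hence
\[
\Ave(K)\le\frac{8H\beta}{\sqrt{\alpha K}}.
\]
\item Whenever $\tilde V_h^{\pi^k}\ge0$ for all $k$ and $h$,
\[
\Ave(K)\le\sqrt{\frac{H^3}{K}\log\frac3p}+\frac2K\sum_{k=1}^K\sum_{h=1}^H\Gamma_h^k(s_h^k,a_h^k).
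\]
\end{enumerate}
\end{theorem}

The theorem does not involve the volume $\vA$ of the action space. To compare it with \eqref{eq:old2}, we normalize the base measure so that $\vA\ge1$, which is automatic for finite $\cA$. Some normalization is necessary, since the right side of \eqref{eq:old2} becomes negative as $\vA\to0$.

\begin{corollary}[The rate of \citealp{gu2025}]\label{cor:rate}
Let $\beta=CdH\sqrt{\log(3(c_\beta+1)dKH\vA/p)}$ with constants $C\ge16$ and $c_\beta\ge0$. Put $L=\log(3dHK\vA/p)$ and $c=8C\sqrt{1+\log(1+c_\beta)}$. Under Assumptions~\ref{as:linear}, \ref{as:fail} and~\ref{as:explore}, in both models, with probability at least $1-p$,
\[
\Ave(K)\le cdH^2\sqrt{\frac{L}{\alpha K}}\le\frac{cd^2H^2L}{\alpha\sqrt K}.
\]
\end{corollary}

\begin{remark}
When $\alpha$ is of order $1/d$, Corollary~\ref{cor:rate} gives $\tilde\cO(d^{3/2}H^2/\sqrt K)$. The smallest $\beta$ allowed by Theorem~\ref{thm:main} gives $\tilde\cO(dH^2/\sqrt K)$. Both imply the order $\tilde\cO(d^2H^2/\sqrt K)$ announced by \citet{gu2025}.
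\end{remark}

Parts (i) and (iii) replace \eqref{eq:old1}, which fails as stated.

\begin{proposition}\label{prop:counter}
In each of the two models, there is an instance with $d=H=2$ satisfying Assumptions~\ref{as:linear} and~\ref{as:fail} such that, for all $\beta\ge1$ and all $K$, with probability one,
\[
\Ave(K)\ge\frac1{100}\Big(1-\frac{4\beta^2}{K}\Big)
\qquad\text{and}\qquad
\frac1K\sum_{k=1}^K\sum_{h=1}^H\Gamma_h^k(s_h^k,a_h^k)\le\frac{4\beta}{\sqrt K}.
\]
Thus, for the $\beta$ of Corollary~\ref{cor:rate} and large $K$, \eqref{eq:old1} is false, even with larger constants.
\end{proposition}

\begin{remark}
The derivation of \eqref{eq:old1} in Appendix C of \citet{gu2025} applies the fail-state dual formula to $\tilde V_{h+1}^{\pi^k}$. That formula requires a nonnegative function, which is the hypothesis of part (iii). Their derivation also carries the factor $2$ on the bonuses until it passes from regret to average suboptimality. Our proof of the rate applies duality only to the estimates $V_{h+1}^k$, which we show are nonnegative.
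\end{remark}

\section{CONCLUSION}

The rate of DR-RPO follows from two facts: the Bellman residual lies between zero and twice the bonus, and uniform exploration makes the bonus small at every state-action pair. One union bound gives both. Without uniform exploration, a fail state alone does not make the suboptimality of DR-RPO vanish, because the policy may keep paying a KL penalty at states that only the adversary can reach.

\appendix

\section{Dynamic Programming Principles}\label{app:dp}

\subsection{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
For admissible factors $\mu$, define $g_j^\mu$ like $g_j$, with each infimum $R_{j,i}U_{j+1}$ replaced by its objective at $\mu_{j,i}$. Along a trajectory of $(\pi,\mu)$, the terms involving $U$ telescope in expectation, so
\[
\tilde V_h^\pi(s)-U_h(s)=\inf_\mu\EE^{\pi,\mu}\Big[\sum_{j=h}^Hg_j^\mu(s_j)\,\Big|\,s_h=s\Big].
\]
Since $\bphi$ is a probability vector, $g_j^\mu\ge g_j$ for every $\mu$. Likewise $g_j^\mu\le g_j+\epsilon$ when each $\mu_{j,i}$ is within $\epsilon$ of its infimum. Let $\epsilon\to0$. The argument is unchanged if the adversary's factors may depend on $(s,a)$.
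\end{proof}

\subsection{Proof of Proposition~\ref{prop:dual}}

\begin{proof}
Write $\mu^0=\mu_{h,i}^0$. Since $0\le[V]_t\le t$, every $\mu$ satisfies $\mu V\ge\mu[V]_t\ge\mu^0[V]_t-tD(\mu\|\mu^0)$. This gives ``$\ge$'' in both models.

For the converse, form $\mu$ from $\mu^0$ by moving to $s^\dagger$ all the mass on $\{V>t\}$ and a fraction of the mass on $\{V=t\}$. If the total mass moved is $m$, then $D(\mu\|\mu^0)\le m$ and $\mu V=\mu^0[V]_t-tm$. For the RRMDP, take $t=\sigma$ and note that $[V]_\sigma=[V]_{\min(\sigma,H)}$. For the DRMDP, take the least $t\in[0,H]$ with $\mu^0(V>t)\le\rho$. If $t>0$, then $\mu^0(V\ge t)\ge\rho$, so we can arrange $m=\rho$. If $t=0$, take $m=\mu^0(V>0)$. In both cases $m\le\rho$ and $tm=t\rho$.
\end{proof}

\section{Proof of Main Results}

We use one technical lemma, proved in Appendix~\ref{app:lemma}. Let $e_h^k=Q_h^k-\cT_hV_{h+1}^k$ be the Bellman residual.

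\begin{lemma}\label{lem:key}
Under the hypotheses of Theorem~\ref{thm:main}, there is an event $\cE$ of probability at least $1-p/6$ on which, for all $k\in[K]$ and $h\in[H]$:
\begin{enumerate}[label=(\alph*),nosep,leftmargin=*]
\item $0\le e_h^k\le\min\{2\Gamma_h^k,H\}$;
\item if Assumption~\ref{as:explore} holds, then $\min\{\Gamma_h^k,H\}\le2\beta/\sqrt{\alpha k}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}(i), (ii) and Corollary~\ref{cor:rate}}

\begin{proof}
Work on $\cE$, and apply Proposition~\ref{prop:compare} with $U=V^k$. By \eqref{eq:gibbs}, every policy $\pi$ has
\[
g_h(s)\le-\EE_{a\sim\pi_h(\cdot|s)}[e_h^k(s,a)]\le0,
\]
and the first inequality is an equality for $\pi=\pi^k$. Therefore
\begin{align}\label{eq:sandwich}
\tilde V_h^*\le V_h^k\quad\text{for all }h,\qquad\qquad
\tilde V_1^{\pi^k}\ge V_1^k-\sum_{h=1}^H\|e_h^k\|_\infty.
\end{align}
Subtracting and using Lemma~\ref{lem:key} gives (i) and the first bound in (ii). The bound on the average follows from $\sum_{k\le K}k^{-1/2}\le2\sqrt K$.

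The $\beta$ of Corollary~\ref{cor:rate} meets the hypothesis of the theorem. Since $L>1$, it also satisfies $8\beta\le cdH\sqrt L$. The corollary now follows from (ii) and $\alpha\le1$.
\end{proof}

The next two subsections concern \eqref{eq:old1} and are not needed for the rate.

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

This is the trajectory argument of \citet{liu2024} and \citet{gu2025}, with its hypothesis made explicit. We use the Azuma--Hoeffding inequality \citep{hoeffding1963,azuma1967} in the following form. If $Z_1,\dots,Z_n\in[0,H]$ are adapted and $\bar Z_j$ is the mean of $Z_j$ given the past, then $\sum_j(\bar Z_j-Z_j)\le H\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$.

\begin{proof}
Fix $k$ and drop it from $Q,V,\Gamma,\pi$. Define bounded functions by $W_{H+1}=0$ and $W_h=\EE_{\pi_h}[\cT_hW_{h+1}]-\kappa_h^\pi$. Proposition~\ref{prop:compare} with $g=0$ shows that $W_h=\tilde V_h^\pi$. Put $G_h=Q_h-\cT_hW_{h+1}$, so that $\EE_{\pi_h}G_h=V_h-W_h$ by \eqref{eq:gibbs}.

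Suppose that $\cE$ and the hypothesis of (iii) hold. Then $0\le W_h\le V_h\le H$ by \eqref{eq:sandwich}, and $V_h(s^\dagger)=0$. So Proposition~\ref{prop:dual} applies to both $V$ and $W$. Since $0\le[V]_t-[W]_t\le V-W$, it gives
\[
0\le\cT_hV_{h+1}-\cT_hW_{h+1}\le\PP_h^0(V_{h+1}-W_{h+1}).
\]
Together with Lemma~\ref{lem:key}(a), this yields $0\le G_h\le H$ and $G_h\le2\Gamma_h+\PP_h^0(V_{h+1}-W_{h+1})$.

Let $Z_h^k$ be $G_h(s_h^k,a_h^k)$ clipped to $[0,H]$. On the event under consideration, clipping does not change the function $G_h$. Let $\bar Z_h^k$ be the mean of $Z_h^k$ given the history through $a_{h-1}^k$, or through $s_1^k$ if $h=1$, and set $\bar Z_{H+1}^k=0$. Then $Z_h^k\le2\Gamma_h^k(s_h^k,a_h^k)+\bar Z_{h+1}^k$. Summing over $h$ gives
\[
(\tilde V_1^*-\tilde V_1^{\pi^k})(s_1^k)\le\bar Z_1^k\le\sum_{h=1}^H(\bar Z_h^k-Z_h^k)+2\sum_{h=1}^H\Gamma_h^k(s_h^k,a_h^k).
\]
Sum over $k$, apply Azuma--Hoeffding with $n=KH$ and $\delta=p/6$, and use $\log(6/p)\le2\log(3/p)$. The total failure probability is at most $p/3$.
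\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let $\cS=\{s_0,\bar s,s^\dagger\}$ and $\cA=\{0,1\}$, with initial state $s_0$, zero rewards, $\eta=1$, and uniform $\piref$. Set $\bphi(\bar s,1)=\mathbf 1_2$, and $\bphi=\mathbf 1_1$ at all other pairs. Let every nominal factor be $\delta_{s^\dagger}$. Take $\rho=1/2$ in the DRMDP and $\sigma=1/100$ in the RRMDP.

The agent never visits $\bar s$. Hence $\Lambda_h^k=\mathrm{diag}(k,1)$ and every observed bonus equals $\beta/\sqrt k$, which proves the second inequality.

For $k\ge4\beta^2$, we have $Q_2^k(\bar s,1)=1$ and $Q_2^k(\bar s,0)\le1/2$. Thus $\pi_2^k(1|\bar s)\ge(1+e^{-1/2})^{-1}>0.6$, and
\[
\kappa_2^{\pi^k}(\bar s)\ge0.6\log1.2+0.4\log0.8>1/50.
\]
Let the adversary change only $\mu_{1,1}$: to $(\delta_{\bar s}+\delta_{s^\dagger})/2$ in the DRMDP, and to $\delta_{\bar s}$ in the RRMDP. In both cases this shows $\tilde V_1^{\pi^k}(s_0)\le-1/100$. On the other hand, $\tilde V_1^*\ge\tilde V_1^{\piref}=0$. The at most $4\beta^2$ remaining episodes have nonnegative suboptimality, which proves the first inequality.
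\end{proof}

\section{Proof of the Technical Lemma}\label{app:lemma}

We use Hoeffding's lemma \citep{hoeffding1963}: if $\xi$ has mean zero and lies in an interval of length $H$, then $\EE e^{x\xi}\le e^{x^2H^2/8}$ for all real $x$. When Assumption~\ref{as:explore} is not imposed, set $\alpha=0$ below and omit Step 4.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $w\in[0,3\beta]^d$, let $V_{h,w}$ be the function given by the formulas for $Q_h^k$ and $V_h^k$ with $w$ in place of $\nu_h^k+b_h^k$. Let $V_{H+1,w}=0$. These functions are deterministic. Clipping and log-mean-exp are monotone and $1$-Lipschitz in the supremum norm, so
\begin{align}\label{eq:class}
0\le V_{h,w}\le H-h+1,\qquad V_{h,w}(s^\dagger)=0,\qquad\|V_{h,w}-V_{h,w'}\|_\infty\le\|w-w'\|_\infty.
\end{align}

\medskip\noindent\textbf{Step 1: the union bound.}
For $h\in[H]$ and a point $(y,w,t)$ of the box $[-1,1]^d\times[0,3\beta]^d\times[0,H]$, put
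\[
f=[V_{h+1,w}]_t,\qquad u_\tau=\inner{y,\bphi_h^\tau}\in[-1,1],\qquad
\xi_\tau=f(s_{h+1}^\tau)-\PP_h^0f(s_h^\tau,a_h^\tau),
\]
and
\[
X_\tau=\frac{\beta}{H^2}\Big(u_\tau\xi_\tau-\frac\beta8u_\tau^2\Big),\qquad
Y_\tau=\frac\alpha2\|y\|_\infty^2-u_\tau^2.
\]
Hoeffding's lemma, applied given the history through $a_h^\tau$, shows that $\EE[e^{X_\tau}\mid\cF_{\tau-1}]\le1$. Also $\EE[e^{Y_\tau}\mid\cF_{\tau-1}]\le1$, because $e^{-u_\tau^2}\le1-u_\tau^2/2$ and $\EE[u_\tau^2\mid\cF_{\tau-1}]\ge\alpha\|y\|_\infty^2$.

Set $\ell=\beta^2/(8H^2)$. Let $\cE$ be the event that $\sum_{\tau<k}X_\tau\le\ell$ and $\sum_{\tau<k}Y_\tau\le\ell$ for all $k\in[K]$, all $h\in[H]$, and all points of the box whose coordinates are multiples of $1/(2K)$. There are at most $(7\beta K)^{2d+1}$ such points. By Markov's inequality,
\[
\Pr(\cE^c)\le2HK(7\beta K)^{2d+1}e^{-\ell}\le\tfrac16(7\beta K)^{4d}e^{-\ell}\le p/6.
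\]
To check the last step, write $\beta=xH\sqrt{d\iota}$ with $x\ge16$ and $\iota=\log(3dHK/p)>1$. Then $\log(7\beta K/p)\le\log(7x/3)+3\iota/2\le x\iota/2$, so $4d\log(7\beta K/p)\le2xd\iota\le x^2d\iota/8=\ell$.

Now take any point of the box and round its coordinates toward zero onto the grid. By \eqref{eq:class}, this changes $u_\tau$ by at most $1/(2K)$ and $\xi_\tau$ by at most $1/K$. It therefore changes $\sum_{\tau<k}u_\tau^2$ by at most $1$, and $\sum_{\tau<k}u_\tau\xi_\tau$ by at most $H/2+1\le\beta/8$. It also preserves the property $\|y\|_\infty=1$. Hence, on $\cE$, at every point of the box,
\begin{align}
\sum_{\tau<k}u_\tau\xi_\tau&\le\frac\beta8\Big(\sum_{\tau<k}u_\tau^2+3\Big),\label{eq:noise}\\
y^\top\Lambda_h^ky\ge1+\sum_{\tau<k}u_\tau^2&\ge\frac{\alpha(k-1)}2-\ell\qquad\text{if }\|y\|_\infty=1.\label{eq:gram}
\end{align}
The rest of the proof is deterministic and takes place on $\cE$.

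\medskip\noindent\textbf{Step 2: the regression error.}
Fix $k,h$, write $\Lambda=\Lambda_h^k$, and suppose that $V_{h+1}^k=V_{h+1,w}$ for some $w\in[0,3\beta]^d$. For $t\in I$, let $z=(\mu_{h,i}^0f)_{i\in[d]}\in[0,H]^d$. Since $\PP_h^0f=\inner{\bphi,z}$, we have $\Lambda(\hat z_h^k(t)-z)=\sum_{\tau<k}\bphi_h^\tau\xi_\tau-z$. Take the inner product with
\begin{align}\label{eq:y}
y=\pm\frac{\Lambda^{-1}\mathbf 1_i}{\sqrt{(\Lambda^{-1})_{ii}}},\qquad\text{for which}\qquad\|y\|_2^2+\sum_{\tau<k}u_\tau^2=y^\top\Lambda y=1.
\end{align}
This $y$ lies in $[-1,1]^d$, so \eqref{eq:noise} gives
\[
\pm\frac{\hat z_{h,i}^k(t)-z_i}{\sqrt{(\Lambda^{-1})_{ii}}}=\sum_{\tau<k}u_\tau\xi_\tau-\inner{y,z}\le\frac\beta2+H\sqrt d\le\beta.
\]
Thus $|\hat z_{h,i}^k(t)-z_i|\le b_{h,i}^k$ for all $t\in I$. By Proposition~\ref{prop:dual}, $|\nu_{h,i}^k-R_{h,i}V_{h+1}^k|\le b_{h,i}^k$, that is,
\begin{align}\label{eq:weights}
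R_{h,i}V_{h+1}^k\le\nu_{h,i}^k+b_{h,i}^k\le R_{h,i}V_{h+1}^k+2b_{h,i}^k.
\end{align}

\medskip\noindent\textbf{Step 3: proof of (a).}
In \eqref{eq:weights}, we have $0\le R_{h,i}V_{h+1}^k\le H-h$ and $b_{h,i}^k\le\beta$. So $\nu_h^k+b_h^k\in[0,3\beta]^d$, which gives the supposition of Step 2 for $h-1$. That supposition is trivial for $h=H$. By induction, \eqref{eq:weights} holds for all $h$.

Average \eqref{eq:weights} with weights $\phi_i(s,a)$ and add $r_h(s,a)$. Since $0\le\cT_hV_{h+1}^k\le H-h+1$, clipping at $H-h+1$ preserves both inequalities, and (a) follows for $s\ne s^\dagger$. At $s^\dagger$, we have $Q_h^k=0$ and $0\le\cT_hV_{h+1}^k\le r_h+\PP_h^0V_{h+1}^k=0$, so $e_h^k=0$.

\medskip\noindent\textbf{Step 4: proof of (b).}
If $\alpha k\le32\ell$, then $H\le2\beta/\sqrt{\alpha k}$ and we are done. Otherwise, since $\alpha\le1\le\ell$, the right side of \eqref{eq:gram} is at least $\alpha k/2-2\ell\ge\alpha k/4$. By homogeneity, the vector in \eqref{eq:y} then satisfies
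\[
1=y^\top\Lambda y\ge\frac{\alpha k}4y_i^2=\frac{\alpha k}4(\Lambda^{-1})_{ii}.
\]
Hence every $b_{h,i}^k$ is at most $2\beta/\sqrt{\alpha k}$, and so is their convex combination $\Gamma_h^k$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Azuma(1967)]{azuma1967}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{Tohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Cai et~al.(2020)]{cai2020}
Q.~Cai, Z.~Yang, C.~Jin, and Z.~Wang. Provably efficient exploration in policy optimization. \emph{ICML}, 2020.

\bibitem[Gu et~al.(2025)]{gu2025}
J.~Gu, Y.~He, Z.~Liu, and P.~Xu. Policy regularized distributionally robust Markov decision processes with linear function approximation. arXiv:2510.14246, 2025.

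\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Iyengar(2005)]{iyengar2005}
G.~Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30:257--280, 2005.

\bibitem[Jin et~al.(2020)]{jin2020}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.

\bibitem[Liu and Xu(2024)]{liu2024}
Z.~Liu and P.~Xu. Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. \emph{AISTATS}, 2024. arXiv:2402.15399.

\bibitem[Liu et~al.(2024)]{liuwang2024}
Z.~Liu, W.~Wang, and P.~Xu. Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521, 2024.

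\bibitem[Lu et~al.(2024)]{lu2024}
M.~Lu, H.~Zhong, T.~Zhang, and J.~Blanchet. Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. arXiv:2404.03578, 2024.

\bibitem[Panaganti et~al.(2022)]{panaganti2022}
K.~Panaganti, Z.~Xu, D.~Kalathil, and M.~Ghavamzadeh. Robust reinforcement learning using offline data. \emph{NeurIPS}, 2022.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[Sherman et~al.(2024)]{sherman2024}
U.~Sherman, A.~Cohen, T.~Koren, and Y.~Mansour. Rate-optimal policy optimization for linear Markov decision processes. \emph{ICML}, 2024.

\bibitem[Shi et~al.(2023)]{shi2023}
L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist, and Y.~Chi. The curious price of distributional robustness in reinforcement learning with a generative model. \emph{NeurIPS}, 2023.

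\bibitem[Simchowitz et~al.(2018)]{simchowitz2018}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht. Learning without mixing: Towards a sharp analysis of linear system identification. \emph{COLT}, 2018.

\bibitem[Tang et~al.(2025)]{tang2025}
C.~Tang, Z.~Liu, and P.~Xu. Robust offline reinforcement learning with linearly structured $f$-divergence regularization. \emph{ICML}, 2025.

\bibitem[Williams and Baird(1993)]{williams1993}
R.~J. Williams and L.~C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.

\bibitem[Zanette et~al.(2020)]{zanette2020}
A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020.

\end{thebibliography}

\end{document}
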